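# Robust Optimization of a Lognormal Diffusion Problem with Separable Exponential Covariance at Subpolynomial Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper treats the robust control of an elliptic equation on the unit cube with coefficient $e^z$, where $z$ is Gaussian with covariance $\sigma^2\exp(-\|x-x'\|_1/\lambda)$. The objective combines a tracking term and a variance penalty. The multilevel Monte Carlo bound of Van Barel and Vandewalle for reaching a gradient tolerance $\tau$ is at best $O(\tau^{-2})$, and it presupposes linear convergence. For piecewise smooth targets, we give a deterministic algorithm that reaches the same tolerance in two dimensions with $O(\tau^{-\varepsilon})$ operations, for every $\varepsilon>0$. In dimension $d\ge3$ the cost is $O(\tau^{-(1-1/d)-\varepsilon})$. The bounds count all arithmetic, concern the untruncated random field, and hold for every variance and correlation length.

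**Key words.** robust optimization, lognormal coefficient, complexity, anchored decomposition, domain decomposition

**AMS subject classifications.** 35Q93, 49M41, 65D32, 65N30, 65Y20

## 1. Introduction

We study the choice of a deterministic source term in a diffusion equation with random conductivity. The state should be close to a target on average and should have a small variance. Our question is how many operations are needed to find a control at which the gradient of the exact objective has norm at most $\tau$.

Van Barel and Vandewalle [19, Theorem 7.1] use multilevel Monte Carlo (MLMC) gradients. Assuming linear convergence and uniform MLMC rates, they bound the total cost by that of one gradient estimate, which is $O(\tau^{-2})$ in the most favorable regime. Later work gives convergence and complexity analyses for multilevel stochastic gradient methods [14, 4], risk-averse objectives [3] and multilevel quadrature formulae [16]. With Monte Carlo sampling the exponent remains at least two. The multilevel quasi-Monte Carlo bound of [12] for one gradient has an exponent above one, even under its most favorable hypotheses. Higher order cubature [8, 15] gives smaller exponents for sufficiently smooth fields, but the field in the model problem of [19] has Hölder regularity below $1/2$. We know of no bound with an exponent below one for that problem.

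We prove that this model problem can be solved deterministically at cost
$$O(\tau^{-s_d-\varepsilon})\quad\text{for every }\varepsilon>0,\qquad s_2=0,\qquad s_d=1-\tfrac1d\ \ (d\ge3).$$
In the two-dimensional setting of the linear experiments in [19], the exponent thus drops from two to an arbitrarily small number. No convergence rate is assumed. Unlike the conditional theorem of [19], the result is specific to the linear model problem. It is asymptotic, and we do not claim that the algorithm is practical.

The covariance is singular along all hyperplanes $x_i=x_i'$. Accordingly, its multilevel expansion consists of functions supported on boxes of every aspect ratio. An error of order $2^{-n}$ involves exponentially many sets of such functions, each with $O(n/\log n)$ members. Domain decomposition does not directly separate these sets, because long thin boxes cross the interfaces. We therefore first sum over positions, using deformations of the coordinate axes. What remains is a sum over the ways of matching intervals from the different axes. In two dimensions, that sum can be evaluated by domain decomposition.

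Several tools are borrowed. The anchored decomposition is from [13], and its use for lognormal problems in [15] is the closest antecedent of our expansion. The benefits of local supports and of symmetry were identified in [2] and [20]. Holomorphy in the coefficient and under changes of variables follows [8, 7]. Interpolation in the position of a cluster is an idea from fast multipole methods [10]. We also use Smolyak's construction [17], geometric meshes [11], shifted dissections [1], the Caccioppoli iteration of [5], and an identity for Hamiltonian cycles [9]. Determinants are used for a similar purpose in the dynamic programs of [6].

Section 2 introduces the problem. Section 3 expands the required expected values, and Section 4 sums over positions. Section 5 treats the remaining sum for $d=2$. Section 6 contains the optimization algorithm and the main theorem, and Section 7 lists open questions.

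Cost means the number of real arithmetic operations, comparisons, square roots, exponentials and evaluations of the target. Logarithms are to base two, and $n$ is a large integer. Constants may depend on the problem data and on the fixed parameters $r,\eta,K$ below, but on nothing else.

## 2. Cost functional and model problem

Let $D=(0,1)^d$ with $d\ge2$, and let $z$ be the centered Gaussian field with covariance $\sigma^2\exp(-\|x-x'\|_1/\lambda)$. For $u\in L^2(D)$, the state solves
$$-\nabla\cdot(e^z\nabla y)=\beta u\ \text{ in }D,\qquad y=0\ \text{ on }\partial D.$$
With $\alpha>0$, $\gamma\ge0$ and $\|\cdot\|$ the $L^2(D)$ norm, the reduced cost functional is
$$J(u)=\mathbb E\|y-y_D\|^2+\gamma\,\mathbb E\|y-\mathbb Ey\|^2+\alpha\|u\|^2 .$$

**Assumption 2.1.** On each cube of a fixed uniform grid of width $2^{-j_0}$, the function $\beta$ is constant and $y_D$ is the restriction of a function in $C^\infty(\mathbb R^d)$.

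This covers the target of [19], the indicator of $[\frac14,\frac34]^2$.

### 2.1. Stochastic field

We use the Lévy–Ciesielski construction for the Ornstein–Uhlenbeck process. There are two indices $\nu$ of level $j(\nu)=0$. They have $I_\nu=(0,1)$, and their functions $\psi_\nu$ are
$$e^{-x/\lambda}\quad\text{and}\quad\sqrt{1-e^{-2/\lambda}}\ \frac{\sinh(x/\lambda)}{\sinh(1/\lambda)}.$$
The indices of level $j\ge1$ correspond to the dyadic intervals $I_\nu$ of length $2^{1-j}$, with
$$\psi_\nu(x)=\sqrt{\tanh(2^{-j}/\lambda)}\ \frac{\sinh(\operatorname{dist}(x,\mathbb R\setminus I_\nu)/\lambda)}{\sinh(2^{-j}/\lambda)} .$$
Conditioning the process successively at $0$, at $1$ and at the dyadic midpoints gives $\sum_\nu\psi_\nu(x)\psi_\nu(x')=e^{-|x-x'|/\lambda}$.

On each half of $I_\nu$, or on all of it if $j=0$, the function $\psi_\nu$ agrees with an entire function. Within complex distance $2^{-j}$ of that piece, this function satisfies
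$$|\psi_\nu|\le C2^{-j/2},\qquad|\psi_\nu'|\le C2^{j/2}.\tag{2.1}$$

For a tuple $\mu=(\mu_1,\dots,\mu_d)$, put $\psi_\mu(x)=\sigma\prod_i\psi_{\mu_i}(x_i)$ and $|\mu|=\sum_ij(\mu_i)$. At any point, at most $2^d$ functions with a given vector of levels are nonzero. Moreover,
$$|\psi_\mu|\le C2^{-|\mu|/2},\qquad\#\{\mu:|\mu|\le l\}\le C(1+l)^{d-1}2^l.\tag{2.2}$$

We realize the field as $z=\sum_\mu\xi_\mu\psi_\mu$ with independent standard Gaussians $\xi_\mu$, and write $z_B$ for the sum over $\mu\in B$. All these sums satisfy $\|z_B\|_\infty\le CZ$, where
$$Z=\sum_{\mathbf j\in\mathbb N_0^d}2^{-|\mathbf j|/2}\max\{|\xi_\mu|:\mu\text{ has levels }\mathbf j\}.$$
Since $\mathbb EZ<\infty$, the series converges uniformly almost surely. Fernique's theorem gives $\mathbb Ee^{tZ}<\infty$ for all $t$.

### 2.2. Optimality conditions

Let $S$ be the random solution operator, so that $y=S\beta u$, and put $M_q=\mathbb E[S^q]$. The operators $M_1$ and $M_2$ are self-adjoint on $L^2$ and bounded from $L^2$ to $H_0^1$. Expanding $J$ gives
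$$\nabla J(u)=2(\mathcal Hu-\beta M_1y_D),\qquad\mathcal H=\alpha+\beta\big((1+\gamma)M_2-\gamma M_1^2\big)\beta.\tag{2.3}$$
Jensen's inequality gives $M_1^2\le M_2$. Hence $\mathcal H\ge\alpha$, and there is a unique minimizer $\bar u$.

### 2.3. Holomorphy and discretization

Let $R\subset D$ be a box and $\zeta\in[0,1]$. For bounded complex functions $w(x)$ and $p_i(x_i)$, consider the problem of finding $y\in H_0^1(R)$ with
$$\int_Rp_1\cdots p_d\Big(\sum_ie^wp_i^{-2}\,\partial_iy\,\partial_iv+\zeta yv\Big)=f(v)\quad\text{for all }v\in H_0^1(R).\tag{2.4}$$

**Lemma 2.2 (Holomorphy).** *If $|\operatorname{Im}w|\le1$ and $|p_i-1|\le1/(4d)$, then (2.4) has a unique solution. It is holomorphic in $(w,p,f)$, and $\|y\|_{H^1}\le Ce^{\|\operatorname{Re}w\|_\infty}\|f\|_{H^{-1}}$.*

*Proof.* Every nonzero coefficient has argument at most $3/2<\pi/2$ in absolute value. The Lax–Milgram lemma gives existence and the bound. The operator is holomorphic in $(w,p)$, and so is its inverse. ∎

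The factors $p_i$ describe changes of variables. Let $\Phi(x)=(\varphi_1(x_1),\dots,\varphi_d(x_d))$ map $R$ onto itself, with increasing bi-Lipschitz $\varphi_i$. If $y$ solves (2.4) with $p_i=1$, then $y\circ\Phi$ solves it with $w\circ\Phi$, $p_i=\varphi_i'$ and right-hand side $f(v\circ\Phi^{-1})$.

A *$P$-grid* is a product grid with at most $P$ intervals per direction, all of length at least $2^{-P}$. A *$P$-field* on it is a real continuous function $w$ with $\|w\|_\infty\le P$ and $\lambda^2\partial_i^2w=w$ in every cell, for every $i$.

**Lemma 2.3 (Discretization).** *Given a $P$-grid on $R$, one can construct at cost $P^{O(1)}$ a space $V\subset H_0^1(R)$ of piecewise polynomials of degree $P^{O(1)}$, on a finer $P^{O(1)}$-grid, with the following property. Let $w$ be any $P$-field, and let $g,G$ be piecewise polynomials of degree at most $P$ in each variable on the given grid. Then the solution of (2.4) with $p_i=1$ and $f(v)=\int(gv+G\cdot\nabla v)$ satisfies*
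$$\operatorname{dist}_{H^1}(y,V)\le2^{-P}(\|g\|+\|G\|).$$

The proof is in Appendix A. Truncating the Taylor series of $\sinh$ and $\exp$ approximates $e^w$, with relative error $2^{-P}$, by a piecewise polynomial of degree $P^{O(1)}$. All Galerkin integrals can then be evaluated exactly. After replacing $P$ by a constant multiple, one solve with error $2^{-P}$ therefore costs $P^{O(1)}$.

## 3. Multilevel expansion

Fix $r\in\mathbb N$ and $\eta\in(0,1)$. Let $g$ be a piecewise polynomial of degree less than $r$ in each variable, with $\|g\|\le1$. We assume that it has at most four interior breakpoints per direction, all multiples of $2^{-n}$. For $\zeta\in[0,1]$, define
$$F(w)=\int_Dgy,\qquad-\nabla\cdot(e^w\nabla y)+\zeta y=g,\quad y\in H_0^1(D).$$
Sections 3–5 compute $\mathbb EF(z)$. All estimates are uniform in $g$ and $\zeta$.

### 3.1. Truncation

For a finite set $A$ of tuples, define its weight and its anchored difference by
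$$\operatorname{wt}(A)=\sum_{\mu\in A}|\mu|,\qquad W(A)=\sum_{B\subset A}(-1)^{|A\setminus B|}\,\mathbb EF(z_B).$$

**Lemma 3.1 (Truncation error).**
$$\Big|\mathbb EF(z)-\sum_{\operatorname{wt}(A)\le n}W(A)\Big|\le C2^{-(1-\eta)n}.$$

*Proof.* Let $\Lambda=\{\mu:|\mu|\le N\}$ with $N\ge n$, and consider the polynomial
$$\Psi(\theta)=\sum_{A\subset\Lambda}\theta^{\operatorname{wt}(A)}W(A).$$
Then $\Psi(1)=\mathbb EF(z_\Lambda)$. It suffices to bound $\Psi$ on $|\theta|=2^{1-\eta}$, uniformly in $N$. Cauchy's estimate for its coefficients and dominated convergence as $N\to\infty$ then give the claim.

Put $\theta_\mu=\theta^{|\mu|}$ and $\pi_\mu=(1-\theta_\mu)\delta_0+\frac12\theta_\mu(\delta_1+\delta_{-1})$. By symmetry of the $\xi_\mu$,
$$\Psi(\theta)=\mathbb E\int F\Big(\sum_{\mu\in\Lambda}t_\mu\xi_\mu\psi_\mu\Big)\prod_\mu d\pi_\mu(t_\mu).$$
The complex measure $\pi_\mu$ has total variation at most $R_\mu^2:=1+2|\theta_\mu|$. On the circle $|t|=R_\mu$, the function
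$$1+2\operatorname{Re}\sum_{l\ge1}\theta_\mu t^{-2l}$$
is a probability density with respect to normalized arc length. It has the same moments as $\pi_\mu$. The two measures therefore agree on functions holomorphic on the closed disc.

Call $\mu$ *large* if $|\xi_\mu|>c\,2^{\eta|\mu|/4}$. For small $c$, (2.2) gives
$$\sum_{\mu\text{ not large}}R_\mu|\xi_\mu\psi_\mu|\le Cc\sum_{\mathbf j}2^{-\eta|\mathbf j|/4}\le\tfrac12 .$$
For each realization of $\xi$, replace $\pi_\mu$ by the circle measure whenever $\mu$ is not large. The other $t_\mu$ remain real. Lemma 2.2, the Cauchy–Schwarz inequality and independence yield
$$|\Psi(\theta)|\le C\,\mathbb E\Big[e^{CZ}\prod_{\mu\text{ large}}R_\mu^2\Big]\le C\prod_\mu\big(1+R_\mu^4\,\mathbb P(\mu\text{ large})\big)^{1/2}.$$
The product converges, since $\mathbb P(\mu\text{ large})\le2\exp(-c^22^{\eta|\mu|/2}/2)$. ∎

There are at most $4^n\prod_\mu(1+4^{-|\mu|})\le C4^n$ sets of weight at most $n$. Applying (2.2) with $l=\frac12\log n$ shows that each has at most
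$$m=\lceil3n/\log n\rceil$$
elements. We shall often use that $(\log n)^{O(m)}=2^{o(n)}$.

### 3.2. Cubature

**Lemma 3.2 (Sparse cubature).** *Let $\pi$ be a product of positive measures on $N\le q$ compact intervals, with total mass $|\pi|$. There is a cubature rule with at most $(5q/N)^{2N}$ nodes and total absolute weight at most $4^{q+N}|\pi|$ that has the following property. If a function is holomorphic and bounded by $M$ on the concentric polydisc whose radii are eight times the half-lengths, then the error is at most $5^N2^{-q}M|\pi|$.*

*The rule can be computed from the univariate moments at cost $q^{O(1)}$ per node.*

*Proof.* Scale the intervals to $[-1,1]$. Let $\mathcal I_a$ be interpolation at $a+1$ equispaced points, using the midpoint for $a=0$, and let $\mathcal I_{-1}=0$. The Lagrange polynomials are bounded by binomial coefficients, so $\|\mathcal I_a\|\le2^a$. Thus $\Delta_a=\mathcal I_a-\mathcal I_{a-1}$ has norm at most $2^{a+1}$ and annihilates polynomials of degree less than $a$.

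The rule integrates $\sum_{|\mathbf a|\le q}\bigotimes_i\Delta_{a_i}$. There are $\binom{q+N}N$ terms, each with at most $(1+2q/N)^N$ nodes. This gives the bounds on nodes and weights.

The Taylor coefficient with index $\mathbf b$ is at most $M8^{-|\mathbf b|}$ in modulus. Hence the term with index $\mathbf a$ is bounded by $M(16/7)^N4^{-|\mathbf a|}$. The full series converges to the function, and the terms with $|\mathbf a|>q$ sum to at most $M(32/7)^N2^{-q}$. ∎

### 3.3. Discrete amplitudes

Let $\hat\xi$ take values in $n^{-2}\mathbb Z\cap[-4\sqrt n,4\sqrt n]$, with probabilities proportional to $e^{-\xi^2/2}$. Define $\hat W$ as $W$, using independent copies of $\hat\xi$.

We use the following fact [18, Theorem 5.1]. If an integrand is holomorphic in $|\operatorname{Im}\xi|<a$, decays uniformly, and has $L^1$ norm at most $M$ on horizontal lines, then the trapezoidal rule with step $h$ has error at most $2M/(e^{2\pi a/h}-1)$. Together with Lemma 2.2 and the Gaussian tail bound, this gives, for real $w$,
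$$|\mathbb EF(w+\xi\psi_\mu)-\mathbb EF(w+\hat\xi\psi_\mu)|\le Ce^{\|w\|_\infty-7n}.$$
Replace the variables one at a time. Since $\|w\|_\infty\le C(Z+\sqrt n)$ throughout, we obtain
$$\sum_{\operatorname{wt}(A)\le n}|W(A)-\hat W(A)|\le2^{-n}.\tag{3.1}$$

**Lemma 3.3 (Amplitude rule).** *Fix $K>0$. Let $(\psi_\mu)_{\mu\in B}$ be at most $m$ real functions with $\sum|\psi_\mu|\le C$. At cost $2^{o(n)}$ one can construct a rule that approximates $\mathbb EF(w+\sum_B\hat\xi_\mu\psi_\mu)$ within $2^{-Kn}$, for every real $w$ with $\|w\|_\infty\le1$. Its total absolute weight is $2^{O(n)}$, and its nodes satisfy $\sum\xi_\mu^2\le Cn$.*

*Proof.* Partition $\mathbb R^B$ into cubes of a small constant side length. Discard those that miss the ball $|\xi|^2\le K'n$. Their total probability is at most $C^me^{-K'n/4}$, and the integrand is bounded by $e^{O(\sqrt n)}$. A large constant $K'$ makes this error small enough.

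By comparison of volumes, at most $(Cn/|B|)^{|B|/2}=2^{o(n)}$ cubes remain. On each, apply Lemma 3.2 with $q=\lceil(K+1)n\rceil$. Lemma 2.2 supplies the extension, with $M=e^{O(\sqrt n)}$. ∎

## 4. Summation over positions

### 4.1. Patterns

Fix a direction $i$. Call a dyadic interval *fixed* if it is $(0,1)$ or a half of a dyadic interval that has a breakpoint of $g$ in its interior. There are $O(n)$ fixed intervals. The minimal ones, called *base intervals*, partition $(0,1)$. On each product of base intervals, $g$ is a polynomial.

Let $\operatorname{wt}(A)\le n$. Put $\deg_i(\nu)=\#\{\mu\in A:\mu_i=\nu\}$, and let $T_i$ be the set of indices of positive degree. The *skeleton* in direction $i$ is the smallest family that contains

- the fixed intervals and all $I_\nu$ with $\nu\in T_i$;
- with any two members, the smallest dyadic interval containing both.

Members that are not fixed are *free*. There are at most $2m$ of them per direction.

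For a free member $I_e$, take the smallest member strictly containing it, and let $I_e^+$ be the half of that member containing $I_e$. By the closure property, $I_e$ is the only maximal member inside $I_e^+$. Write
$$|I_e^+|=2^{-j_e}=2^{\ell_e}|I_e|.$$
The distance between the left endpoints of $I_e^+$ and $I_e$ is $\kappa_e|I_e|$, with an *offset* $\kappa_e\in\{0,\dots,2^{\ell_e}-1\}$. The paths from $I_e^+$ to $I_e$ in the dyadic tree are disjoint parts of the paths from the root to the $I_\nu$. Summing over all directions gives $\sum_e\ell_e\le n$.

The *pattern* of $A$ records the skeletons as trees, including their fixed members and the distinction between left and right. It also records the $\ell_e$ and the degrees, but it omits the offsets. A pattern determines all levels and the weight. A *coupling* of a pattern is a subset of $T_1\times\dots\times T_d$ with the prescribed degrees.

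The offsets can be chosen independently without changing the pattern. Therefore the sets of weight at most $n$ correspond bijectively to triples consisting of a pattern, an offset vector and a coupling.

To specify a pattern, one chooses $O(m)$ of the $O(n)$ fixed intervals, tree shapes and degrees in $C^m$ ways, and $O(m)$ integers $\ell_e$ with sum at most $n$. Hence all patterns can be listed at cost $2^{o(n)}$.

### 4.2. Interpolation in the offsets

We now allow real offsets $\kappa_e\in[0,2^{\ell_e}-1]$. Each interval is translated together with its descendants and their functions. Denote the resulting functions by $\psi^\kappa_\mu$. The intervals remain nested or disjoint, so (2.1), (2.2) and the bound on overlaps persist. Put
$$d_e(t)=\min\{t,\,2^{\ell_e}-1-t\},\qquad\rho_e=c\min\{1,\ 2^{j_e/2}j_e^{-2}n^{-1/2}\}.$$

**Lemma 4.1 (Holomorphy in the offsets).** *Let $c$ be sufficiently small. Fix a pattern, a real offset vector $\kappa^\circ$, a subset $B$ of a coupling, and real amplitudes $|\xi_\mu|\le4\sqrt n$. Then $\kappa\mapsto F(\sum_B\xi_\mu\psi_\mu^\kappa)$ extends holomorphically to*
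$$|\kappa_e-\kappa_e^\circ|\le\rho_e\,d_e(\kappa_e^\circ),$$
*and is bounded there by $e^{O(\sqrt n)}$.*

*Proof.* Offsets with $d_e(\kappa_e^\circ)=0$ are frozen. For the others, use the geometry at $\kappa^\circ$ to define a continuous function $\chi_e$. It equals one on $I_e$, vanishes outside $I_e^+$, and is affine on both components of $I_e^+\setminus I_e$. In each direction set
$$\varphi_i(x)=x+\sum_e(\kappa_e-\kappa_e^\circ)|I_e|\,\chi_e(x).$$
The sets $I_e^+\setminus I_e$ are disjoint, and their components have length at least $d_e(\kappa_e^\circ)|I_e|$. Thus $|\varphi_i'-1|\le c$. For real $\kappa$, the map $\varphi_i$ carries each skeleton interval, and each of its halves, to its new position.

Let $\nu$ have level $j$. For $x\in I_\nu$ we have $\psi_\nu^\kappa(\varphi_i(x))=\psi_\nu^{\kappa^\circ}(x+h_\nu(x))$, where $h_\nu$ collects the terms of $\varphi_i$ with $I_e\subsetneq I_\nu$. The entire functions in (2.1) extend this expression to complex $\kappa$.

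The terms of $h_\nu$ have $j_e\ge\max\{j,1\}$ and size at most $\rho_e2^{-j_e}$. At a given point, at most one is nonzero for each value of $j_e$. Consequently
$$|h_\nu|\le Cc\min\{2^{-j},\ 2^{-j/2}(1+j)^{-2}n^{-1/2}\}.$$
By (2.1), we have pointwise
$$\sum_\nu|\psi_\nu^\kappa\circ\varphi_i|\le C,\qquad\sum_\nu|\psi_\nu^\kappa\circ\varphi_i-\psi_\nu^{\kappa^\circ}|\le Cc\,n^{-1/2}.$$
Telescoping over the directions gives the same estimates for the tensor products. For small $c$, the transformed field therefore differs by at most one from the real field at $\kappa^\circ$. That field is $O(\sqrt n)$.

On a base interval $I$, the displacement is at most $c|I|$. Equivalence of norms for polynomials of degree less than $r$ gives $\|g\circ\Phi\|\le C$. Lemma 2.2 and the change of variables complete the proof. ∎

A *configuration* $\mathcal C$ is a pattern together with a real offset vector. Define
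$$\Sigma(\mathcal C)=\sum_{A\text{ a coupling}}\hat W(A),$$
where $\hat W$ is evaluated with the translated functions.

**Proposition 4.2 (Reduction to configurations).** *At cost $2^{o(n)}$ one can compute configurations and coefficients $c_{\mathcal C}$ such that $\sum|c_{\mathcal C}|\le2^{O(n)}$ and*
$$\Big|\sum_{\operatorname{wt}(A)\le n}\hat W(A)-\sum_{\mathcal C}c_{\mathcal C}\Sigma(\mathcal C)\Big|\le2^{-n}.$$
*The breakpoints of all functions in these configurations are multiples of $2^{-n}/(4n)!$.*

*Proof.* Divide the integer range of each offset into blocks. The two extreme values are singletons. Group the remaining values in the lower half according to the intervals $[(1+\rho_e/8)^a,(1+\rho_e/8)^{a+1})$, and reflect these blocks to the upper half. This gives at most $C(1+\ell_e)/\rho_e$ blocks.

Order the $O(m)$ free intervals by increasing $j_e$. The $I_e^+$ in one direction are distinct, so the $a$-th has $2^{j_e}\ge a/C$. It follows that $1/\rho_e\le C(\log n)^2\sqrt{n/a}$. The arithmetic–geometric mean inequality and Stirling's formula give
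$$\prod_e\frac{C(1+\ell_e)}{\rho_e}\le(\log n)^{O(m)}=2^{o(n)}.$$

On each product of blocks, freeze the singletons and apply Lemma 3.2 to counting measure, with $q=4n$. The moments are power sums and cost $n^{O(1)}$. The rule does not depend on the coupling.

By Lemma 4.1 we may take $M=2^me^{O(\sqrt n)}$. The total mass, summed over patterns and couplings, is at most $C4^n$. The error is therefore at most $2^{-2n+o(n)}$. Each pattern has at most $2^n$ offset vectors, which gives the bound on the coefficients. Finally, the interpolation nodes are multiples of $1/q!$. ∎

It remains to compute each $\Sigma(\mathcal C)$ within $2^{-Kn}$, for a sufficiently large constant $K$. The fields arising from Lemma 3.3 are $n^3$-fields on an $n^3$-grid. By Lemmas 2.3 and 3.3, a single $\hat W(A)$ costs $2^{o(n)}$ at any such accuracy.

**Proposition 4.3 (Arbitrary dimension).** *For fixed $K$, one can compute $\Sigma(\mathcal C)$ within $2^{-Kn}$ at cost $2^{(1-1/d)n+o(n)}$.*

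*Proof.* Put $s=1-1/d$ and order $T_i$ by level. Its $a$-th index has $2^{j(\nu)}\ge a/C$, so $\sum_{\nu\in T_i}2^{-sj(\nu)}\le Cm^{1/d}$. The number of subsets of $T_1\times\dots\times T_d$ of weight at most $n$ is thus at most
$$2^{sn}\prod_\mu(1+2^{-s|\mu|})\le2^{sn}\exp\Big(\prod_i\sum_{\nu\in T_i}2^{-sj(\nu)}\Big)\le2^{sn}e^{Cm}.$$
This family is closed under taking subsets. Depth-first search lists it at polynomial cost per member. Evaluate $\hat W$ on the members that are couplings. ∎

## 5. Summation over couplings in two dimensions

Let $d=2$ and fix a configuration. We show that $\Sigma(\mathcal C)$ can be computed within $2^{-Kn}$ at cost $2^{o(n)}$. Let $L$ be a power of two with $(\log n)^2\le L<2(\log n)^2$, and put $\vartheta=2^{-\sqrt{\log n}}$.

### 5.1. Choosing the subdomains

Call $\mu$ *fine* if $|\mu|>\log n+4\sqrt{\log n}$. By (2.2), every sum $w$ of fine functions with amplitudes at most $4\sqrt n$ satisfies
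$$\|w\|_\infty\le C\vartheta^2\log n,\qquad\|e^w-1\|_\infty\le\vartheta/2.\tag{5.1}$$

The *core* of a square is obtained by removing a margin of relative width $L^{-2}$. Given a family $\mathcal Q$ of disjoint squares, let $G_Q$ consist of the fine $\mu\in T_1\times T_2$ supported in the core of $Q$. Let $G_0$ contain all other pairs.

**Lemma 5.1 (Dissection).** *At cost $2^{o(n)}$ one can construct a family $\mathcal Q$ of $O(L^3)$ disjoint squares and a list of $2^{o(n)}$ subsets of $G_0$ with the following property. For every coupling $A$, the set $A\cap G_0$ is in the list, and $|A\cap G_Q|\le m/L$ for all $Q$. The edges of the squares and cores lie at multiples of $2^{-n}$.*

*Proof.* Let $x_\nu$ be the midpoint of $I_\nu$. In direction $i$, use the grids $t_i+2^{-h}\mathbb Z$ of generations $h=0,\dots,L$. Call $\nu\in T_i$ *irregular* if $j(\nu)>L$, or if $x_\nu$ is closer than $2L^{-2}2^{-h}$ to the grid of some generation $h$.

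Indices of the first kind have total degree at most $n/L$. Average over all shifts $t_i\in[0,1)$ that are multiples of $L^{-2}2^{-L}$. A given index is of the second kind for a fraction $O(1/L)$ of them. Trying every shift, we find one for which the irregular indices have total degree $O(n/L)$.

A half-open grid interval is *heavy* if the indices with midpoints in it have total degree greater than $m/L$. There are at most $L$ heavy intervals per direction and generation. A grid square is heavy if both its sides are heavy. Start from the squares of generation zero that meet $D$, and subdivide heavy squares until generation $L$. Let $\mathcal Q$ consist of the resulting squares that are not heavy and meet $D$. There are $O(L^3)$ of them. Each has a side that is not heavy, so $|A\cap G_Q|\le m/L$.

Call $\nu$ *long* if, for some $h\le L$, we have $|I_\nu|>L^{-2}2^{-h-1}$ and either $h=0$ or $x_\nu$ lies in a heavy interval of generation $h$. There are $O(L^2)$ relevant intervals and $O(L)$ relevant levels. Each combination contributes $O(L^2)$ indices, because supports of equal positive level are disjoint. Hence there are $O(L^5)$ long indices.

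Suppose that neither component of $\mu$ is irregular or long. Its center cannot lie in a heavy square of generation $L$, since $j(\mu_1)\le L$ would then make $\mu_1$ long. So it lies in some $Q\in\mathcal Q$, of generation $h$. Either $h=0$ or the parent of $Q$ is heavy. In both cases the sides of the support are at most $L^{-2}2^{-h}$. The center is at least $2L^{-2}2^{-h}$ from $\partial Q$, so the support lies in the core.

Let $Y$ be the set of pairs that are not fine or have a long component. Then $|Y|\le n2^{O(\sqrt{\log n})}$. We have shown that $A\cap G_0$ consists of at most $m$ elements of $Y$ and $O(n/L)$ other pairs. The number of such sets is at most
$$2^{O(m\sqrt{\log n})}\,n^{O(n/L)}=2^{o(n)}.\qquad∎$$

A *local state* of $Q$ consists of a set $A_Q\subset G_Q$ with at most $m/L$ elements, a subset $B\subset A_Q$, and values of $(\hat\xi_\mu)_{\mu\in B}$. Its field is $w_Q=\sum_B\hat\xi_\mu\psi_\mu$. Its coefficient $c_Q$ is $(-1)^{|A_Q\setminus B|}$ times the probability of these values. Each square has $n^{O(m/L)}=2^{o(n)}$ local states.

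A *background state* consists of a set $A_0$ from the list, a subset $B_0\subset A_0$, and a node of the rule of Lemma 3.3 for $B_0$. It defines a field $w_0$ and a coefficient $c_0$ in the same way, with the cubature weight in place of the probability. There are $2^{o(n)}$ background states.

With a sufficiently accurate amplitude rule, $\Sigma(\mathcal C)$ is within $2^{-Kn-1}$ of
$$\sum_{\text{background states}}c_0\sum_{\text{local states}}\mathbf 1\Big[A_0\cup\bigcup_QA_Q\text{ is a coupling}\Big]\prod_Qc_Q\ F\Big(w_0+\sum_Qw_Q\Big).\tag{5.2}$$
The total absolute coefficient in (5.2) is $2^{O(n)}$. Indeed, there are at most $C4^n$ couplings, each with at most $2^m$ subsets, and the local amplitudes are integrated against probability measures. We may therefore replace $F$ by an approximation with error $2^{-K'n}$, for a large constant $K'$. From now on, fix one background state.

### 5.2. Eliminating the interiors

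Replace $e^{w_0}$ by a piecewise polynomial $k_0$, with relative error $2^{-n^3}$. Replace $e^{w_Q}-1$, with absolute error $2^{-n^3}$, by a piecewise polynomial $f_Q$ supported in the core. By (5.1), $|f_Q|\le\vartheta$. These replacements change $F$ by at most $2^{-n^3+O(\sqrt n)}$. Write
$$a_0(u,v)=\int_D(k_0\nabla u\cdot\nabla v+\zeta uv),\qquad\|u\|_0^2=a_0(u,u),\qquad b_Q(u)=\int_Dk_0f_Q|\nabla u|^2 .$$
Let $|u|_*^2$ be the integral of $k_0|\nabla u|^2$ over the parts of all cores that lie in $D$.

Lemma 2.3 provides one space $V$, of polynomial dimension, that approximates the solutions for all local states within $2^{-n^3+O(\sqrt n)}$. Apply the lemma again on each $Q\cap D$, with the grid of $V$ and the right-hand sides $a_0(v,\cdot)$, $v\in V$. This gives spaces $V_Q\subset H_0^1(Q\cap D)$ of polynomial dimension. They are mutually $a_0$-orthogonal.

Let $E$ be the $a_0$-orthogonal projection onto the complement of $\bigoplus_QV_Q$, and put $\delta=2^{-n^2}$. The choice of the $V_Q$ ensures that
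$$|a_0(Ev,\phi)|\le\delta^2\|v\|_0\|\phi\|_0\qquad\Big(v\in V,\ \phi\in\bigoplus_QH_0^1(Q\cap D)\Big).\tag{5.3}$$
Equip $V$ with the norm $\|v\|_V^2=\delta^2\|v\|_0^2+\|Ev\|_0^2$. Clearly $|Ev|_*\le\|v\|_V$.

**Lemma 5.2 (Few interacting modes).** *At polynomial cost one can construct a subspace $V'\subset V$ of codimension $O(n\log^2n)$ on which $|Ev|_*\le2^{1-L}\|v\|_V$.*

*Proof.* By (2.1), $|\partial_iw_0|$ is bounded by an explicit step function of $x_i$ whose integral is at most
$$C\sum_{\mu\in B_0}|\xi_\mu|2^{-|\mu|/2}\le C\sqrt n\,\Big(\sum_{\mu\in B_0}2^{-|\mu|}\Big)^{1/2}\le C\sqrt n\log n.$$
Here we used the bound on the nodes in Lemma 3.3, and (2.2) for $|\mu|\le\log n$. Hence a product grid with $O(\sqrt n\log n)$ lines makes the oscillation of $w_0$ at most two on every cell.

Add lines dividing each side of each $Q$ into $C_1L^3$ equal parts, where $C_1$ is a large integer. The grid still has $O(n\log^2n)$ cells. Let $V'$ consist of those $v$ for which $u=Ev$ has mean zero on every cell.

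For $0\le l\le L$, remove from each $Q$ a margin of relative width $lL^{-3}$. Let $\mathcal E_l$ be the integral of $k_0|\nabla u|^2$ over the remaining squares, intersected with $D$. For $l\ge1$, choose a cutoff $0\le\chi\le1$ that equals one on the squares with index $l$ and vanishes outside those with index $l-1$. On $Q$, take $|\nabla\chi|\le L^3/\operatorname{side}(Q)$.

Poincaré's inequality on the rectangular cells gives, for large $C_1$,
$$\int k_0u^2|\nabla\chi|^2\le\tfrac14\mathcal E_{l-1}.$$
In particular, $\|\chi^2u\|_0\le2\|u\|_0$. By (5.3),
$$\mathcal E_l\le\|\chi u\|_0^2=a_0(u,\chi^2u)+\int k_0u^2|\nabla\chi|^2\le2\delta\|v\|_V^2+\tfrac14\mathcal E_{l-1}.$$
Iteration yields $|u|_*^2=\mathcal E_L\le(4^{-L}+3\delta)\|v\|_V^2\le4^{1-L}\|v\|_V^2$. ∎

With the modified coefficients, $F$ is the maximum over $y\in H_0^1(D)$ of
$$2(g,y)-\|y\|_0^2-\sum_Qb_Q(y).$$
Let $y_0$ be the Galerkin solution for $a_0$ in $V+\sum_QV_Q$. Restrict the maximum to $y=y_0+Ev+\sum_Qv_Q$, with $v\in V$ and $v_Q\in V_Q$, and subtract $\delta^2\|v\|_0^2$.

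This lowers the maximum by at most $e^{O(\sqrt n)}\delta^2$. To see this, let $v$ approximate the exact maximizer minus $y_0$, and let $v_Q$ be its projection onto $V_Q$. By orthogonality, the new maximum is
$$\tilde F=\|y_0\|_0^2-\min_{v\in V}\Big(\|v\|_V^2+\sum_QN_Q(y_0+Ev)\Big),\qquad N_Q(u)=\min_{v_Q\in V_Q}\big(\|v_Q\|_0^2+b_Q(u+v_Q)\big).$$

Each $N_Q$ is a quadratic form that depends only on the local state of $Q$, and it can be computed at polynomial cost. Moreover,
$$\Big|\sum_QN_Q(u)\Big|\le2\vartheta|u|_*^2.\tag{5.4}$$
For the upper bound, take $v_Q=0$. For the lower bound, use $|\nabla(u+v_Q)|^2\le2|\nabla u|^2+2|\nabla v_Q|^2$ and $2\vartheta\le1$.

Choose an orthonormal basis $(e_a)_{a\ge1}$ of $(V,\|\cdot\|_V)$ that contains a basis of $V'$. Call the indices of the latter *weak*. Let $N=\sum_QN_Q$ also denote the matrix of the associated bilinear form on the vectors $y_0,Ee_1,Ee_2,\dots$, indexed from zero. The Neumann series gives
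$$\tilde F=\|y_0\|_0^2-\sum_{l\ge0}(-1)^l\sum_{a_1,\dots,a_l\ge1}N_{0a_1}N_{a_1a_2}\cdots N_{a_l0},\tag{5.5}$$
where the inner sum for $l=0$ is $N_{00}$.

Fix $l$, and fix which $t$ of the $l$ positions carry weak indices. The corresponding part of the inner sum is a product of blocks of $N$. By (5.4) and Lemma 5.2, its modulus is at most $\|y_0\|_0^2(2\vartheta)^{l+1}4^{(1-L)t}$. There are $2^l$ choices of positions, and $\|y_0\|_0\le e^{O(\sqrt n)}$. For a large constant $C_2$, the required accuracy is therefore reached by retaining only the terms with
$$l\le m':=C_2n/\sqrt{\log n},\qquad t\le C_2n/L.$$
The number of multisets $\{a_1,\dots,a_l\}$ that remain is at most
$$\binom{O(n\log^2n)}{\lceil m'\rceil}\,n^{O(n/L)}=2^{o(n)}.\tag{5.6}$$

### 5.3. Evaluating the sum

Fix one of these multisets. Let $X=\sum_QX_Q$ be the matrix of order $l+1$ obtained from $N$ by selecting index zero and the elements of the multiset, with repetitions. The sum over the orderings of the multiset in (5.5) equals
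$$\operatorname{ham}(X)=\sum_{\pi\text{ a single }(l+1)\text{-cycle}}\ \prod_aX_{a\pi(a)},$$
divided by the factorials of the multiplicities. We use the identity [9]
$$\operatorname{ham}(X)=\sum_{U\ni0}(-1)^{|U^c|}\operatorname{per}(X_{UU})\det(X_{U^cU^c}).\tag{5.7}$$
To verify it, expand the right side over permutations. Each cycle avoiding zero contributes $+1$ when assigned to $U$ and $-1$ when assigned to $U^c$. Only single cycles survive.

Fix $U$. For $a\in U$, introduce commuting variables $x_a,x_a'$ with square zero. For $a\notin U$, introduce anticommuting variables $\theta_a,\theta_a'$, which commute with the former. Define
$$\mathsf e(X)=\exp\Big(\sum_{a,b\in U}X_{ab}x_ax_b'+\sum_{a,b\notin U}X_{ab}\theta_a\theta_b'\Big).$$
The coefficient of $\prod x_ax_a'\prod\theta_a\theta_a'$ in $\mathsf e(X)$ is $\operatorname{per}(X_{UU})\det(X_{U^cU^c})$. The exponents are nilpotent and central, so $\mathsf e(X)=\prod_Q\mathsf e(X_Q)$.

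To impose the degrees, add commuting variables $t_{i,\nu}$ with $t_{i,\nu}^{\deg_i(\nu)+1}=0$. Write $t^A=\prod_{\mu\in A}t_{1,\mu_1}t_{2,\mu_2}$, and form
$$t^{A_0}\prod_{Q\in\mathcal Q}\Big(\sum_{\text{local states of }Q}c_Q\,t^{A_Q}\,\mathsf e(X_Q)\Big).\tag{5.8}$$
The coefficient of $\prod t_{i,\nu}^{\deg_i(\nu)}\prod x_ax_a'\prod\theta_a\theta_a'$ in (5.8) is exactly the inner sum of (5.2), with $F$ replaced by $\operatorname{per}(X_{UU})\det(X_{U^cU^c})$. The constant term $\|y_0\|_0^2$ of (5.5) is treated by omitting $\mathsf e(X_Q)$ and its variables.

The algebra has dimension at most $4^{m+m'+1}=2^{o(n)}$. The product (5.8) has $O(L^3)$ factors, each with $2^{o(n)}$ summands, so it costs $2^{o(n)}$. We repeat the calculation for all sets $U$, all multisets counted in (5.6), and all background states. The total cost for $\Sigma(\mathcal C)$ is $2^{o(n)}$.

**Theorem 5.3 (Cost of an expected value).** *For $g$ and $\zeta$ as in Section 3, one can compute $\mathbb EF(z)$ deterministically, with error $C2^{-(1-\eta)n}$, at cost $2^{s_dn+o(n)}$.*

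*Proof.* Combine Lemma 3.1, (3.1) and Proposition 4.2. Evaluate each configuration by the procedure above if $d=2$, and by Proposition 4.3 otherwise. ∎

## 6. Numerical optimization

### 6.1. Regularity of the optimum

The realizations of the state are rough. Nevertheless, the optimal control and the mean state $\bar y=M_1\beta\bar u$ are smooth away from the grid of Assumption 2.1. Let $\varrho(x)=\sin(2^{j_0}\pi x)$.

**Lemma 6.1 (Weighted regularity).** *The functions $v=\bar u$ and $v=\bar y$ are in $H^1$ on each grid cube. For all $i$ and $r$, they satisfy $\varrho(x_i)^r\partial_i^rv\in L^2$.*

*Proof.* The first assertion follows from (2.3), since $M_1$ and $M_2$ map into $H_0^1$.

Let $\varphi_t$ be the flow of $\varrho$, let $\Phi_t$ apply it in direction $i$, and put $\mathcal T_tv=v\circ\Phi_t$. This is a strongly continuous group on $L^2$ with generator $\varrho\,\partial_i$. The flow preserves each grid cube. Hence $\mathcal T_t$ commutes with $\beta$, and $t\mapsto\mathcal T_ty_D$ is smooth.

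Write $x=x_i$ and suppress the other variables. The process $Y(x)=e^{x/\lambda}z(x)$ has independent increments, with variance proportional to $b(x)=e^{2x/\lambda}$. Put $q_t=((b\circ\varphi_t)'/b')^{1/2}$. Comparing covariances shows that $z\circ\Phi_t$ has the same law as
$$(\mathcal L_tz)(x)=e^{-\varphi_t(x)/\lambda}\Big(Y(0)+\int_0^xq_t\,dY\Big).$$
Integration by parts shows that $\mathcal L_t$ is a bounded linear operator on $C(\bar D)$, and that it depends smoothly on $t$ in operator norm.

The operator $\mathcal T_tS\mathcal T_t^{-1}$ solves (2.4) with $w=z\circ\Phi_t$, $p_i=\varphi_t'$ and $\zeta=0$, with the source multiplied by $\varphi_t'$. When taking expectations of its powers, we may replace $z\circ\Phi_t$ by $\mathcal L_tz$. For small $|t|$, Lemma 2.2, Cauchy's estimates and the chain rule then bound the $l$-th derivative in $t$ by $C_le^{C_l\|z\|_\infty}$. This bound is integrable. Thus $\mathcal T_tM_q\mathcal T_t^{-1}$ is smooth in operator norm near $t=0$, for $q=1,2$.

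It follows that
$$\mathcal T_t\bar u=(\mathcal T_t\mathcal H\mathcal T_t^{-1})^{-1}\beta\,(\mathcal T_tM_1\mathcal T_t^{-1})\,\mathcal T_ty_D$$
is smooth in $L^2$, and so is $\mathcal T_t\bar y$. Therefore $(\varrho\,\partial_i)^lv\in L^2$ for all $l$. The identity $\varrho^{l+1}\partial_i^{l+1}=(\varrho\,\partial_i-l\varrho')\varrho^l\partial_i^l$ completes the proof by induction. ∎

### 6.2. Algorithm

**Algorithm 1 (Deterministic optimization).** Fix an integer $r$. Put $\tau'=c\tau$, with a small constant $c$, and $h=(\tau')^{1/r}$.

1. Start from the one-dimensional grid of width $2^{-j_0}$. Repeatedly bisect every interval whose length exceeds both $\tau'$ and $h$ times its distance from the original grid points.
2. On the resulting product mesh, let $\mathcal U$ be the space of discontinuous piecewise polynomials of degree less than $r$ in each variable. Let $\Pi$ be the orthogonal projection onto $\mathcal U$.
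3. In the orthonormal Legendre basis, compute symmetric approximations $\tilde M_q$ of $\Pi M_q\Pi$, for $q=1,2$, with entrywise error at most $\tau'/\dim\mathcal U$.
4. Interpolate $y_D$ cellwise by $\tilde y_D\in\mathcal U$, and return the solution $u_\tau\in\mathcal U$ of
$$\Big(\alpha+\beta\big((1+\gamma)\tilde M_2-\gamma\tilde M_1^2\big)\beta\Big)u_\tau=\beta\tilde M_1\tilde y_D.$$

### 6.3. Performance

**Theorem 6.2 (Optimization cost).** *Let $\alpha,\sigma,\lambda>0$ and $\gamma\ge0$, and let Assumption 2.1 hold. For every $\varepsilon>0$, the parameters of Algorithm 1 can be chosen so that, for all $\tau\in(0,\frac12)$,*
$$\|\nabla J(u_\tau)\|\le\tau\quad\text{and}\quad\|u_\tau-\bar u\|\le\tau,$$
*at total cost*
$$\mathcal C_{\rm opt}(\tau)\le C_\varepsilon\begin{cases}\tau^{-\varepsilon},&d=2,\\ \tau^{-(1-1/d)-\varepsilon},&d\ge3.\end{cases}$$

*Proof.* We first bound the error. Let $v\in\{\bar u,\bar y\}$ and project in direction $i$. Use Poincaré's inequality on the intervals of length at most $\tau'$. On every other interval $I$ we have $|I|\le Ch|\varrho|$, and we use the polynomial approximation estimate of order $r$. Lemma 6.1 gives, with derivatives taken on the grid cubes,
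$$\|v-\Pi v\|\le C\sum_i\big(\tau'\|\partial_iv\|+h^r\|\varrho^r\partial_i^rv\|\big)\le C\tau'.\tag{6.1}$$
All intervals have length at most $h$, so also $\|y_D-\tilde y_D\|\le C\tau'$.

Multiplication by $\beta$ commutes with $\Pi$, and $(\Pi M_1\Pi)^2\le\Pi M_1^2\Pi\le\Pi M_2\Pi$. Moreover, $\|\tilde M_q-\Pi M_q\Pi\|\le\tau'$. For small $c$, the matrix in step 4 is therefore at least $\alpha/2$.

Insert $\Pi\bar u$ into this system and subtract the projection of $\mathcal H\bar u=\beta M_1y_D$. By (6.1), the residual is $O(\tau')$. Here the estimate for $\bar y$ controls the projection between the two factors $M_1$. Hence $\|u_\tau-\bar u\|\le C\tau'$. Since $\nabla J(u_\tau)=2\mathcal H(u_\tau-\bar u)$, a small $c$ gives both error bounds.

For the cost, note that
$$N:=\dim\mathcal U\le C\big(\tau^{-1/r}\log(1/\tau)\big)^d.$$
Steps 1, 2 and 4 cost $O(N^3)$. By polarization, step 3 requires $O(N^2)$ values $(g,M_qg)$, where $g$ is half the sum or difference of two basis functions. Such a $g$ has at most four breakpoints per direction.

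Regard $\mathbb EF(z)$ as a function $f(\zeta)$. Then
$$f(0)=(g,M_1g),\qquad f'(0)=-(g,M_2g),\qquad|f^{(l)}|\le l!\,\mathbb E\|S\|^{l+1}\ \text{ on }[0,1].$$
Put $\tau''=\tau'/N$. Use a one-sided difference formula of order $r$, with step a small multiple of $(\tau'')^{1/r}$. It gives $f'(0)$ to the required accuracy from $r+1$ values of $f$, each computed within a small multiple of $(\tau'')^{1+1/r}$.

Theorem 5.3 supplies these values with
$$n=\frac{1+1/r}{1-\eta}\,\log(1/\tau'')+O(1).$$
For this $n$, all mesh points are multiples of $2^{-n}$. The total cost is
$$O(N^3)+N^2\,2^{s_dn+o(n)}.$$
Choosing $r$ large and $\eta$ small bounds it by $C_\varepsilon\tau^{-s_d-\varepsilon}$. ∎

*Remark.* Some restriction on the target is necessary. Let $\beta=1$, and suppose that a deterministic method reads $N$ linear functionals of a target in the unit ball of $L^2$. Some unit vector $v$ in the span of the first $N+1$ Dirichlet eigenfunctions annihilates the functionals used for the zero target. The targets $v$ and $-v$ then produce the same output, while their gradients differ by $4M_1v$. The variational principle gives $M_1\ge e^{-\sigma^2/2}(-\Delta)^{-1}$, so $\|M_1v\|\ge cN^{-2/d}$. Such a method therefore needs $N\ge c\tau^{-d/2}$.

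## 7. Conclusions and further work

For the two-dimensional model problem of [19], a gradient tolerance $\tau$ can be guaranteed at a cost below every positive power of $1/\tau$. In every higher dimension, the exponent is below one. The proof uses the local supports of the multilevel functions, their translation structure, and the low rank of interactions between separated subdomains.

We do not know whether the exponent $1-1/d$ is optimal for $d\ge3$. The semilinear example of [19] is not covered, because our argument needs a strip of holomorphy whose width does not depend on the size of the field. The $o(n)$ terms also become small relative to $n$ very slowly. Whether low order versions of the expansion are useful as control variates for MLMC is an open practical question.

## Appendix A. Proof of Lemma 2.3

Normalize $\|g\|+\|G\|=1$, and write $M$ for quantities bounded by $2^{O(P)}$. Lemma 2.2 gives $\|y\|_{H^1}\le M$.

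*Analyticity in one direction.* Let $x^\circ$ lie in a grid interval $I$ in direction $i$, at distance $\rho$ from its endpoints. Let $\varphi$ be the piecewise affine map that moves $x^\circ$ to $x^\circ+t$ and is the identity outside $I$.

In the variable $x_i$, the function $w$ is the $\sinh$ interpolant of its values at the ends of $I$. Its derivative is therefore at most $CP/|I|$ within complex distance $|I|$ of $I$. For complex $|t|\le c\rho/P$, the transformed problem satisfies the hypotheses of Lemma 2.2. Its right-hand side has norm at most $C^P$, by the growth bound for polynomials of degree $P$.

The transformed solution is thus holomorphic in $t$. For real $t$, its trace on $x_i=x^\circ$ is $y(x^\circ+t,\cdot)$. Hence the $L^2$-valued map $x_i\mapsto y(x_i,\cdot)$ extends holomorphically to the disc of radius $c\rho/P$ about $x^\circ$, with bound $M$.

*Smoothing.* Extend $y$ oddly and $w$ evenly across the faces of $R$, then periodically, and extend the data accordingly. The coefficient $e^w$ has Lipschitz constant at most $M$. By inverse estimates, translation by $t$ changes $g$ and $G$ by at most $M|t|^{1/2}$ in $L^2$. Subtract the equation from its translate and test with the difference of the solutions. This gives
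$$\|y(\cdot+t)-y\|_{H^1}\le M|t|^{1/2}.$$

Let $y_h(x)$ be the average of $y$ over $x+[-h,h]^d$, where $h=2^{-CP}$ and $C$ is large. Oddness gives $y_h\in H_0^1(R)$, and $\|y-y_h\|_{H^1}\le2^{-P-1}$. The mixed derivative
$$v=\partial_1\cdots\partial_dy_h=(2h)^{-d}\sum_{\epsilon\in\{\pm1\}^d}\epsilon_1\cdots\epsilon_d\ y(\cdot+h\epsilon)$$
inherits the analyticity above, with bound $Mh^{-d}$, away from the grid points shifted by $\pm h$.

*Approximation.* Add the shifted points to the grid. Bisect each interval until its length is at most $h'=2^{-C'P}$, or at most $c'/P$ times its distance from the shifted points. This produces $O(P^3)$ intervals per direction. Those that fail the second condition have total length $O(P^2h')$.

Let $\Pi$ be the $L^2$ projection onto discontinuous tensor polynomials of degree $q$ on this mesh. For small $c'$, Taylor approximation in each direction gives
$$\|v-\Pi v\|\le Mh^{-d}\big(2^{-q}+(P^2h')^{1/2}\big).$$
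This is at most $c2^{-P}$, for any prescribed constant $c>0$, if $C'$ and $q/P$ are large constants.

The function $v$ has integral zero along almost every line through $R$ parallel to an axis. The same holds for $\Pi v$, since each univariate projection preserves integrals. The $d$-fold primitive $Y$ of $\Pi v$, taken from the lower corner of $R$, is therefore a continuous piecewise polynomial that vanishes on $\partial R$. The corresponding primitive of $v$ is $y_h$. Hence
$$\|y_h-Y\|_{H^1}\le C\|v-\Pi v\|\le2^{-P-1}.$$
Take for $V$ all continuous piecewise polynomials of degree $q+1$ in each variable on this mesh that vanish on $\partial R$. This space does not depend on $w$, $g$, $G$ or $\zeta$. ∎
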